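\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\nuc}[1]{\|#1\|_{*}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\frac{1}{T}\sum_{t=0}^{T-1}}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Convergence Bound of Muon Optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon updates a weight matrix along the orthogonal factor of its momentum. Sato, Naganuma and Iiduka bounded the average nuclear norm of its gradients, with and without Nesterov momentum. We give a short proof of their theorem under the same assumptions, with the same rank parameters and with smaller constants. The proof treats the momentum as a weighted average of past gradients and uses only two numbers attached to the weights: the largest weight and the mean delay. It needs no recursion for the momentum error, no separate estimate of an initial transient, and no separate argument for Nesterov momentum. Their companion theorem for weight decay is false as stated, as Apte has observed. For that case the same proof bounds the constrained stationarity measure under the original hypotheses, and bounds the gradient norm when the iterates stay in a smaller ball.
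\end{abstract}

\section{Introduction}
Most parameters of a deep neural network are arranged in matrices, and the Muon optimizer \citep{jordan} is designed around this structure. At each step it forms a momentum matrix $C_t\in\mathbb{R}^{m\times n}$, $m\ge n$, and moves against
\begin{equation}\label{eq:ot}
O_t\in\operatorname*{argmin}_{O^\top O=I_n}\fro{O-C_t}.
\end{equation}
Its success in training language models \citep{liu25} has prompted many convergence analyses.

\citet{sato} studied the four variants obtained by switching Nesterov momentum and weight decay on or off. With learning rate $\eta$, momentum $\beta$, batch size $b$ and no weight decay, their Theorem 3.1 is an explicit form of
\[
\avg\E\nuc{\nabla f(W_t)}
=\mathcal{O}\left(\frac{1}{\eta T}+\frac{\sqrt{r_1}}{(1-\beta)T}+\sqrt{\frac{(1-\beta)r_1}{b}}+\frac{\sqrt{r_1r_2}\,\eta}{1-\beta}+r_2\eta\right),
\]
where $r_1$ and $r_2$ bound the ranks of $C_t-\nabla f(W_t)$ and $O_t$. Most of the work in proving such a bound goes into the momentum error $C_t-\nabla f(W_t)$. The shortest route we know in the literature is that of \citet{cm}. It derives a recursion for the error, unrolls it, bounds the resulting initialization, noise and drift terms, and sums a geometric series for each. Nesterov momentum then requires a further step.

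We bypass the error recursion. Declare all gradients before time $0$ to be zero. Then $C_t$ is an average of past mini-batch gradients under one fixed probability distribution on the delays $k=0,1,2,\dots$. Averaging multiplies the variance by at most the largest weight. A delay of $k$ steps costs at most $k$ times a constant, and this includes the cost of initialization. These two facts give the whole estimate.

The paper contributes the following.
\begin{itemize}
\item We prove both parts of Theorem 3.1 of \citet{sato} by one argument (Theorem \ref{thm:main}). Each term of our bound is at most the corresponding term of theirs. The argument applies to any averaging weights with finite mean delay.
\item We treat weight decay with no further estimate of the momentum. Theorem 3.2 of \citet{sato} cannot be proved as stated, because it is false \citep{apte}. We recall the counterexample (Proposition \ref{prop:false}) and prove two corrected statements (Theorem \ref{thm:wd}). Inexact orthogonalization follows in the same way (Proposition \ref{prop:ns}).
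\end{itemize}

\section{Preliminaries}
\subsection{Notations and Definition}
For $X,Y\in\mathbb{R}^{m\times n}$, let $\ip{X}{Y}:=\operatorname{tr}(X^\top Y)$. The Frobenius, operator and nuclear norms are the $\ell_2$, $\ell_\infty$ and $\ell_1$ norms of the singular values. They satisfy
\begin{equation}\label{eq:norms}
|\ip{X}{Y}|\le\nuc{X}\op{Y},\qquad
\nuc{X}\le\sqrt{\rank X}\,\fro{X},\qquad
\fro{X}\le\sqrt{\rank X}\,\op{X}.
\end{equation}
The loss is $f\colon\mathbb{R}^{m\times n}\to\mathbb{R}$, with $f^\star:=\inf f>-\infty$. The full gradient and the mini-batch gradient at step $t\ge0$ are
\[
G_t:=\nabla f(W_t),\qquad \widehat G_t:=\frac1b\sum_{i=1}^b\mathsf{G}_{t,i},
\]
where $\mathsf{G}_{t,1},\dots,\mathsf{G}_{t,b}$ are stochastic gradients at $W_t$. \emph{For $t<0$ we set $G_t=\widehat G_t=0$.}

Fix $W_0$, $\eta>0$, $\beta\in[0,1)$, $\lambda\ge0$ and $T\ge1$. Starting from $M_{-1}=0$, Muon computes
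\begin{align*}
M_t&=\beta M_{t-1}+(1-\beta)\widehat G_t,\\
C_t&=\begin{cases}M_t&\text{without Nesterov},\\ \beta M_t+(1-\beta)\widehat G_t&\text{with Nesterov},\end{cases}\\
W_{t+1}&=W_t-\eta(O_t+\lambda W_t).
\end{align*}
There is no weight decay when $\lambda=0$. We use only two properties of $O_t$:
\begin{equation}\label{eq:polar}
\op{O_t}\le1,\qquad \ip{C_t}{O_t}=\nuc{C_t}.
\end{equation}
They hold for \eqref{eq:ot}, which maximizes $\ip{C_t}{O}$ subject to $O^\top O=I_n$. They also hold for $O_t=UV^\top$, where $C_t=U\Sigma V^\top$ is a compact singular value decomposition.

Let $r_1,r_2,r_3\le n$ be constants that almost surely bound, for all $t$, the ranks of $C_t-G_t$, $O_t$ and $W_t$, respectively. Let $\Delta:=\E\fro{M_0-G_0}$.\footnote{\citet{sato} write $\Delta$ without the expectation and define the $r_i$ as suprema over $t$. These quantities are random while the left-hand sides of the bounds are total expectations, so we read them as above. They also write $f(W_0)$ where we write $f(W_0)-f^\star$, which presumes a nonnegative loss.}

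Put $\gamma:=\beta$ without Nesterov and $\gamma:=\beta^2$ with Nesterov. In both cases $C_t=(1-\gamma)\widehat G_t+\gamma M_{t-1}$, that is,
\begin{equation}\label{eq:weights}
C_t=\sum_{k\ge0}p_k\widehat G_{t-k},\qquad p_0=1-\gamma,\qquad p_k=\gamma(1-\beta)\beta^{k-1}\quad(k\ge1).
\end{equation}
This is the law of a delay that equals $0$ with probability $1-\gamma$ and is otherwise geometric with mean $1/(1-\beta)$. Since $p_k\le1-\beta\le p_0$ for $k\ge1$, the \emph{largest weight} and the \emph{mean delay} are
\begin{equation}\label{eq:qmu}
q:=\max_kp_k=1-\gamma,\qquad \mu:=\sum_kkp_k=\frac{\gamma}{1-\beta}.
\end{equation}

\subsection{Assumptions}
The assumptions are those of \citet{sato}.
\begin{assum}\label{as:smooth}
The loss is differentiable, and $\fro{\nabla f(X)-\nabla f(Y)}\le L\fro{X-Y}$ for all $X,Y$.
\end{assum}
\begin{assum}\label{as:noise}
Conditionally on the samples drawn before step $t$, the errors $\mathsf{G}_{t,i}-G_t$, $1\le i\le b$, are independent, have mean zero, and have expected squared Frobenius norm at most $\sigma^2$.
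\end{assum}
Integrating the gradient along a segment, Assumption \ref{as:smooth} gives the usual descent inequality
\begin{equation}\label{eq:descent}
f(Y)\le f(X)+\ip{\nabla f(X)}{Y-X}+\frac L2\fro{Y-X}^2 .
\end{equation}

\section{Analysis of Muon's convergence}
All of our results are expressed through one function of a bound $\rho$ on the Frobenius norm of the update direction:
\begin{equation}\label{eq:B}
B(\rho):=\frac{f(W_0)-f^\star}{\eta T}+\frac{L\rho^2\eta}{2}
+2\sqrt{r_1}\left\{\sqrt{\frac{q\sigma^2}{b}}+\mu\left(L\rho\eta+\frac{\fro{G_0}}{T}\right)\right\}.
\end{equation}

\subsection{Muon without weight decay}
Our main theorem is proved in Appendices \ref{app:tools} and \ref{app:main}.

\begin{thm}\label{thm:main}
Let $\lambda=0$. Under Assumptions \ref{as:smooth} and \ref{as:noise},
\begin{align*}
\avg\E\nuc{\nabla f(W_t)}&\le B(\sqrt{r_2})\\
&\le\frac{f(W_0)-f^\star}{\eta T}
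+c_1\frac{\sqrt{r_1}\,\Delta}{(1-\beta)T}
+c_2\sqrt{\frac{(1-\beta)r_1\sigma^2}{b}}
+c_3\frac{L\sqrt{r_1r_2}\,\eta}{1-\beta}
+\frac{Lr_2\eta}{2},
\end{align*}
where
\begin{itemize}
\item[\textup{(i)}] $(c_1,c_2,c_3)=(2,\ 2,\ 2\beta)$ without Nesterov,
\item[\textup{(ii)}] $(c_1,c_2,c_3)=(2\beta,\ 2\sqrt{1+\beta},\ 2\beta^2)$ with Nesterov.
\end{itemize}
\end{thm}

Theorem 3.1 of \citet{sato} is the same inequality with the constants $(8,\ 2\sqrt2,\ 4)$ in case (i) and $(8\beta,\ 2(1+\sqrt2\beta),\ 4\beta)$ in case (ii). Each of these is at least the corresponding constant above, so their theorem follows for all $\eta$, $\beta$, $b$ and $T$. In particular, $\eta=T^{-3/4}$ and $1-\beta=T^{-1/2}$ give the rate $\mathcal{O}(T^{-1/4})$.

\paragraph{Interpretation of the role of momentum.}
In \eqref{eq:B}, momentum enlarges the batch from $b$ to $b/q$, at the price of using gradients that are $\mu$ steps old on average. Nesterov momentum multiplies $q$ by $1+\beta$ and $\mu$ by $\beta$, and enters in no other way. The bound $B(\sqrt{r_2})$ also holds for other weights. For example, averaging the last $K$ mini-batch gradients gives $q=1/K$ and $\mu=(K-1)/2$.

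\subsection{Muon with weight decay}
Theorem 3.2 of \citet{sato} assumes $\eta\le1/\lambda$ and $\lambda<\min\{1/\op{W_0},1\}$. It asserts a bound on the average gradient norm which, for a fixed problem and fixed $\beta$ and $\lambda$, is $\mathcal{O}(1/(\eta T)+1/T+\sigma/\sqrt b+\eta)$. Its proof relies on the estimate $\op{W_t}<1$ of their Lemma C.1, but the computation there yields only $\op{W_t}<1/\lambda$. \citet{apte} pointed out this error and gave a counterexample, of which the following is a scalar case. The proofs for this subsection are in Appendix \ref{app:wd}.

\begin{prop}[after \citealp{apte}]\label{prop:false}
Let $m=n=1$, $0<\lambda<1$, $f(w)=\frac12(w-2/\lambda)^2$, $W_0=1$, $\sigma=0$ and $\eta=T^{-1/2}$. Then $|f'(W_t)|\ge1/\lambda$ for all $t$, with or without Nesterov. Hence both parts of Theorem 3.2 of \citet{sato} fail for large $T$.
\end{prop}

Weight decay confines the iterates to the ball $\op{W}\le1/\lambda$. The appropriate measure is therefore the KKT score of \citet{chen},
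\[
S(W):=\nuc{\nabla f(W)}+\lambda\ip{\nabla f(W)}{W}
=\lambda\max_{\op{V}\le1/\lambda}\ip{\nabla f(W)}{W-V}.
\]
On that ball, $S$ is nonnegative and vanishes exactly at the first-order stationary points of the constrained problem.

\begin{thm}\label{thm:wd}
Let $0<\eta\lambda\le1$. Under Assumptions \ref{as:smooth} and \ref{as:noise}, the following hold with or without Nesterov.
\begin{itemize}
\item[\textup{(i)}] If $\op{W_0}\le1/\lambda$, then $\op{W_t}\le1/\lambda$ for all $t$, and
\[
\avg\E\,S(W_t)\le B(\sqrt{r_2}+\sqrt{r_3}).
\]
\item[\textup{(ii)}] If $R<1/\lambda$ and $\op{W_t}\le R$ almost surely for $0\le t<T$, then
\[
\avg\E\nuc{\nabla f(W_t)}\le\frac{B(\sqrt{r_2}+\lambda R\sqrt{r_3})}{1-\lambda R}.
\]
One may take $R=\op{W_0}+\eta T$ whenever this number is less than $1/\lambda$.
\end{itemize}
\end{thm}

Part (i) needs nothing beyond the hypotheses of \citet{sato}. Part (ii) with $R=1$ covers the situation that their proof presumes. Under their definition \eqref{eq:ot} we have $r_3\le n=r_2$, so $\rho=\sqrt{r_2}+\lambda\sqrt{r_3}$ satisfies $\rho\le2\sqrt{r_2}$ and $\rho^2/2\le r_2+\lambda^2r_3$. The bound in (ii) is then at most
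\[
\frac{1}{1-\lambda}\left\{\frac{f(W_0)-f^\star}{\eta T}
+c_1\frac{\sqrt{r_1}\,\Delta}{(1-\beta)T}
+c_2\sqrt{\frac{(1-\beta)r_1\sigma^2}{b}}
+2c_3\frac{L\sqrt{r_1r_2}\,\eta}{1-\beta}
+(r_2+\lambda^2r_3)L\eta\right\},
\]
with the constants of Theorem \ref{thm:main}. Term by term, this is at most the bound derived in their Appendix C. The statement of their Theorem 3.2 omits the factor $1/(1-\lambda)$ that their appendix has in the $\Delta$ term; for $R=1$, that form also follows when $\lambda\le3/4$.

\subsection{Muon with Newton-Schulz}
Implementations replace $O_t$ in the update by an approximation $\widetilde O_t$ computed from $C_t$. The next result, proved in Appendix \ref{app:ns}, takes the accuracy of this approximation as a hypothesis.

\begin{prop}\label{prop:ns}
Let $W_{t+1}=W_t-\eta(\widetilde O_t+\lambda W_t)$. Suppose that, almost surely for $0\le t<T$, we have $\op{\widetilde O_t-O_t}\le\delta$, $\rank\widetilde O_t\le r_2$ and $\lambda\op{W_t}\le\kappa$, where $\delta+\kappa<1$. Under Assumptions \ref{as:smooth} and \ref{as:noise}, with or without Nesterov,
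\[
\avg\E\nuc{\nabla f(W_t)}\le\frac{B\big((1+\delta)\sqrt{r_2}+\kappa\sqrt{r_3}\big)}{1-\delta-\kappa}.
\]
\end{prop}

\section{Related Works}
\citet{cm} analyzed normalized SGD by combining a descent inequality with a bound on the momentum error. \citet{lihong}, \citet{pethick}, \citet{kovalev} and \citet{shen} carried this scheme over to Muon and to general norms. Our descent step, \eqref{eq:gap}--\eqref{eq:tele} below, is the standard one from this line of work. \citet{nagashima} simplified the proof of \citet{sato} by using a recursion for the first moment of the error. Their noise term lacks the factor $\sqrt{1-\beta}$, so their result does not imply the theorem considered here. \citet{peng} treat Nesterov momentum in a more general layer-wise setting, using the decomposition into initialization, noise and drift. Their constants are of the same size as ours, and we claim no new rate.

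Separating an average of stochastic gradients into noise and lag is also an established idea. It appears in the analyses of Signum by \citet{bernstein}, of SGD with momentum by \citet{liu20}, and of Muon by \citet{shen}. \citet{defossez} likewise compare each delayed gradient with the current one through smoothness. What we add is the form of Lemma \ref{lem:avg}. Extending the gradients by zero and averaging over time at a fixed delay makes the lag bound linear in the delay, initialization included. The exponential form of the weights then plays no part, and neither does the choice of variant. Table \ref{tab:proofs} compares the arguments.

The constrained interpretation of weight decay is due to \citet{pethick}, \citet{chen} and \citet{sfyraki}, who also give convergence guarantees for the constrained problem. \citet{jang} treat the constrained and unconstrained cases through a common stationarity measure. Theorem \ref{thm:wd}(i) is a bound of this known type.

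\begin{table}[ht]
\centering\small
\caption{Treatment of the momentum error. The third column records whether the noise term has the factor $\sqrt{1-\beta}$.}
\label{tab:proofs}
\begin{tabular}{lp{5.9cm}cl}
\toprule
Work & Method & $\sqrt{1-\beta}$ & Nesterov\\
\midrule
\citet{cm} & error recursion, unrolled into three terms & yes & not treated\\
\citet{shen} & auxiliary noise-free momentum, with an initial transient & yes & not treated\\
\citet{sato} & recursion for the squared error, with a tuned Young inequality & yes & further estimate\\
\citet{nagashima} & recursion for the first moment, unrolled into three terms & no & further estimate\\
\citet{peng} & expansion of the error into three terms & yes & extra noise term\\
This paper & one weighted average, two terms & yes & same lemma\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
The convergence bound of Muon follows from the standard descent step and one estimate for weighted averages of past gradients. Without weight decay, this proves the theorem of \citet{sato} in full, with smaller constants.

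There are two limitations. With weight decay the original statement is false, so our replacements either change the stationarity measure or restrict the size of the iterates. Also, Proposition \ref{prop:ns} assumes a uniform accuracy that a fixed number of Newton-Schulz steps need not provide; \citet{peng} give a Frobenius-norm analysis that avoids this assumption.

\appendix

\section{Tools for All Proofs}\label{app:tools}
In this appendix, Assumptions \ref{as:smooth} and \ref{as:noise} hold and $C_t=\sum_{k\ge0}p_k\widehat G_{t-k}$, where $(p_k)$ is any probability distribution with largest weight $q$ and finite mean $\mu$. The iterates satisfy
\[
W_{t+1}=W_t-\eta D_t,\qquad \fro{D_t}\le\rho\qquad(0\le t<T),
\]
where $D_t$ is determined by the samples drawn up to step $t$. For Theorem \ref{thm:main}, read $D_t=O_t$. The iterates $W_0,\dots,W_T$ are bounded, so all expectations below are finite.

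\begin{lem}\label{lem:avg}
$\displaystyle\avg\E\fro{C_t-G_t}\le\sqrt{\frac{q\sigma^2}{b}}+\mu\left(L\rho\eta+\frac{\fro{G_0}}{T}\right).$
\end{lem}
\begin{proof}
Since the weights sum to one,
\[
C_t-G_t=\sum_kp_k(\widehat G_{t-k}-G_{t-k})+\sum_kp_k(G_{t-k}-G_t).
\]
By Assumption \ref{as:noise}, the inner product of the errors of any two distinct samples has mean zero. The first sum therefore has mean square at most $\sum_kp_k^2\sigma^2/b\le q\sigma^2/b$, and so has expected norm at most $\sqrt{q\sigma^2/b}$.

For the second sum, fix $k$. If $t\ge k$, then $\fro{G_{t-k}-G_t}\le kL\rho\eta$ by Assumption \ref{as:smooth}. For the at most $k$ remaining values of $t$, we have $G_{t-k}=0$ and $\fro{G_t}\le kL\rho\eta+\fro{G_0}$. Thus
\[
\avg\fro{G_{t-k}-G_t}\le k\left(L\rho\eta+\frac{\fro{G_0}}{T}\right).
\]
Multiplying by $p_k$ and summing over $k$ gives the second term of the claim.
\end{proof}

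\begin{thm}[Auxiliary Theorem]\label{thm:aux}
$\displaystyle\avg\E\big[\nuc{G_t}+\ip{G_t}{D_t-O_t}\big]\le B(\rho).$
\end{thm}
\begin{proof}
By \eqref{eq:polar}, the triangle inequality and \eqref{eq:norms},
\begin{equation}\label{eq:gap}
\nuc{G_t}-\ip{G_t}{O_t}=\nuc{G_t}-\nuc{C_t}+\ip{C_t-G_t}{O_t}
\le2\nuc{C_t-G_t}\le2\sqrt{r_1}\,\fro{C_t-G_t}.
\end{equation}
By \eqref{eq:descent},
\begin{equation}\label{eq:tele}
\ip{G_t}{D_t}\le\frac{f(W_t)-f(W_{t+1})}{\eta}+\frac{L\rho^2\eta}{2}.
\end{equation}
Add the two inequalities, average over $t$ and take expectations. The values of $f$ telescope to at most $f(W_0)-f^\star$, and Lemma \ref{lem:avg} bounds the contribution of \eqref{eq:gap}.
\end{proof}

\section{Proof for Muon without weight decay}\label{app:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
The first inequality is Theorem \ref{thm:aux} with $D_t=O_t$ and $\rho=\sqrt{r_2}$. For the second, $\E[M_0-G_0]=-\beta G_0$ gives $\beta\fro{G_0}\le\Delta$. Insert this in \eqref{eq:B} together with the values from \eqref{eq:qmu}, which are $(q,\mu)=\big(1-\beta,\frac{\beta}{1-\beta}\big)$ in case (i) and $(q,\mu)=\big(1-\beta^2,\frac{\beta^2}{1-\beta}\big)$ in case (ii).
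\end{proof}

\section{Proofs for Muon with weight decay}\label{app:wd}
When $0<\eta\lambda\le1$, the update and \eqref{eq:polar} give
\begin{equation}\label{eq:ball}
\op{W_{t+1}}\le(1-\eta\lambda)\op{W_t}+\eta .
\end{equation}
Hence $\op{W_t}\le1/\lambda$ implies $\op{W_{t+1}}\le1/\lambda$, and in all cases $\op{W_t}\le\op{W_0}+\eta t$.

\begin{proof}[Proof of Proposition \ref{prop:false}]
We have $\eta\le1<1/\lambda$ and $\lambda<1=1/|W_0|$, so the hypotheses of the asserted theorem hold. By \eqref{eq:ball}, $|W_t|\le1/\lambda$, and therefore $|f'(W_t)|=|W_t-2/\lambda|\ge1/\lambda$. Since $\sigma=0$ and all ranks are at most one, the asserted upper bound is $\mathcal{O}(T^{-1/2})$, which is less than $1/\lambda$ for large $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wd}]
The statements about $\op{W_t}$ follow from \eqref{eq:ball}. Apply Theorem \ref{thm:aux} with $D_t=O_t+\lambda W_t$. The quantity inside the expectation is $S(W_t)$, and \eqref{eq:norms} gives $\fro{D_t}\le\sqrt{r_2}+\lambda\op{W_t}\sqrt{r_3}$. This proves (i). For (ii), use in addition $S(W_t)\ge(1-\lambda R)\nuc{G_t}$, which follows from \eqref{eq:norms}.
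\end{proof}

\section{Proof for Muon with Newton-Schulz}\label{app:ns}
\begin{proof}[Proof of Proposition \ref{prop:ns}]
Apply Theorem \ref{thm:aux} with $D_t=\widetilde O_t+\lambda W_t$. By \eqref{eq:norms}, $\fro{D_t}\le(1+\delta)\sqrt{r_2}+\kappa\sqrt{r_3}$. Since $\op{D_t-O_t}\le\delta+\kappa$, the quantity inside the expectation is at least $(1-\delta-\kappa)\nuc{G_t}$.
\end{proof}

\end{document}
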